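\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Fixed-time tracking of stabilizing, pointwise optimal control for globally asymptotically controllable input-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input-affine system with $m$ unconstrained inputs is controlled by minimizing, at each instant, a twice continuously differentiable, strongly convex objective function subject to a Lyapunov decay condition.
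Schmidt, G\"ohrt and Streif track the minimizer of a relaxed version of this problem in fixed time, provided that the system has a smooth Lyapunov function.
Here, this requirement is reduced to global asymptotic controllability, which is also necessary.
Every such system is shown to have a control Lyapunov function that is the minimum of $m+1$ functions which are smooth outside the origin. For each $m$, there is a system for which fewer do not suffice.
For any control Lyapunov function of this type with a strict decay condition, an explicit tracking system is constructed from the exact model.
The optimal feedback can be discontinuous, and undefined at some states.
Nevertheless, the closed loop has Carath\'eodory solutions from every initial state.
Along each of them, the state converges to the origin, and the control is feasible at all positive times and equals the minimizer of the unrelaxed problem from a user-defined time on.
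\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION} \label{sec:intro}

The plant studied in this paper is the input-affine system
\begin{equation} \label{eqn:plant}
	\dot x = F(x,u) := f(x) + g(x)u, \quad x(0) = x_0,
\end{equation}
with $x \in \R^n$ and $u \in \R^m$, where $f$ and $g$ are continuously differentiable and $f(0)=0$.

A control Lyapunov function (CLF) turns the stabilization of \eqref{eqn:plant} into an optimization problem: at each instant, the cheapest input is chosen among those for which the CLF decays at a given rate \cite{Freeman1996}.
The minimizer moves with the state.
In time-varying optimization (TVO), it is generated by a differential equation, the tracking system.
Schmidt, G\"ohrt and Streif \cite[Theorem~1]{Schmidt2021} gave a tracking system that always satisfies a relaxed decay condition and reaches the minimizer of a barrier problem within a time chosen by the user.
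Their theorem presupposes a $C^2$ Lyapunov function and a $C^1$ stabilizing feedback.
This excludes every system that violates Brockett's condition \cite{Brockett1983}, as well as Artstein's example \cite{Artstein1983}.
The extension to non-differentiable Lyapunov functions is left open in \cite{Schmidt2021}, and it is the subject of this paper.

Constrained minimizers are tracked asymptotically in \cite{Fazlyab2018}, and in fixed time under a linear independence condition in \cite{Raveendran2023}.
Both works need differentiable constraints and Slater's condition.
Without such hypotheses, an optimization-based feedback may be discontinuous and its closed loop may have no classical solution \cite{Mestres2023}.
For a non-differentiable CLF, the decay constraint jumps with the state and can be infeasible.
Filippov solutions are no remedy, since Brockett's condition remains necessary for them \cite{Ryan1994}.

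Stabilization without tracking is well understood.
Asymptotically controllable systems have semiconcave CLFs \cite{Rifford2000}.
They can be stabilized in the sample-and-hold sense \cite{Clarke1997}, practically even with inexact optimization \cite{Osinenko2018}, and in the Carath\'eodory sense by patchy feedbacks \cite{Ancona1999}.
Under an additional assumption, the discontinuity set of the feedback can be made repulsive \cite{Rifford2002}.
These feedbacks are designed for the purpose and need not minimize a given pointwise cost.
Lyapunov functions composed of smooth pieces are constructed in \cite{Rifford2005}, \cite{Ancona2007}, \cite{Goebel2009}, and finite families are the starting point of synergistic hybrid control \cite{Mayhew2011}.
To the author's knowledge, no bound on the number of pieces in terms of $m$ or $n$ was available.

This paper extends \cite[Theorem~1]{Schmidt2021} in two steps.
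Theorem~\ref{thm:main} gives feasibility, asymptotic stabilization and exact fixed-time tracking when the CLF is a minimum of finitely many $C^2$ functions and satisfies a strict decay condition.
The assumptions on the objective function are those of \cite{Schmidt2021}, and the constraint is not relaxed.
The key observation is that strong convexity excludes sliding modes along which the CLF decays at the required rate.
Theorem~\ref{thm:converse} shows that such a CLF exists if and only if \eqref{eqn:plant} is globally asymptotically controllable, that $m+1$ functions always suffice, and that this bound is sharp.

Section~\ref{sec:setting} states the problem, and Section~\ref{sec:main} presents the tracking system and both theorems.
Three examples are worked out in Section~\ref{sec:case}, and open questions follow in Section~\ref{sec:conclusion}.
Two auxiliary lemmas are proved in the appendix.

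Notation: Throughout, $\Omega := \R^n \setminus \{0\}$, $\norm{\cdot}$ is the Euclidean norm (the Frobenius norm for matrices), and $\conv$ is the convex hull.
For a vector-valued function $R$, the Jacobian with respect to $y$ is written $\nabla_y R$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM SETTING} \label{sec:setting}

Let $V_1, \dots, V_N : \Omega \to \R$ be given functions, called branches, and let $w$ be a decay rate. For $x \in \Omega$, define
\begin{align*}
	V(x) &:= \min_i V_i(x), \quad \I(x) := \{ i : V_i(x) = V(x) \}, \\
	\varphi_i(u,x) &:= \nabla V_i(x)^\top F(x,u) + w(x), \\
	\Phi(x) &:= \{ u \in \R^m : \varphi_i(u,x) \leq 0 \text{ for all } i \in \I(x) \}.
\end{align*}
The branches in $\I(x)$ are called active.
At the origin, where the state has to remain, set $V(0) := 0$ and $\Phi(0) := \{ u : F(0,u) = 0 \}$.
The control to be tracked is
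\begin{equation} \label{eqn:problem}
	u^\star(x) := \argmin_{u \in \Phi(x)} J(u,x).
\end{equation}

\begin{asm} \label{asm:smooth}
	The function $J : \R^m \times \R^n \to \R$ is of class $C^2$.
\end{asm}

\begin{asm} \label{asm:convex}
	For some $m_J > 0$, it holds that $\nabla_{uu} J \succeq m_J I$ everywhere. Without loss of generality, $m_J \leq 1$.
\end{asm}

\begin{asm} \label{asm:clf}
	The branches are $C^2$ and $w$ is $C^1$ on $\Omega$.
	On $\R^n$, the functions $V$ and $w$ are continuous and positive definite, and $V$ is radially unbounded.
	There is a nondecreasing $\alpha : \R_{\geq 0} \to \R_{\geq 0}$ such that, for each $x \in \Omega$ and each $i \in \I(x)$, some $v$ with $\norm v \leq \alpha(\norm x)$ satisfies $\varphi_i(v,x) < 0$.
\end{asm}

The input $v$ may depend on $i$, so $\Phi(x)$ can be empty.
Wherever it is nonempty, $u^\star(x)$ exists and is unique.

Imposing the constraint for all active branches excludes no trajectory with the required decay.
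Indeed, along any trajectory of \eqref{eqn:plant} in $\Omega$, the function $V_i(x(t)) - V(x(t))$ is nonnegative and locally absolutely continuous.
Its derivative vanishes at every zero at which it exists.
Hence, for almost all $t$,
\begin{equation} \label{eqn:chain}
	\tfrac{d}{dt} V(x(t)) + w(x(t)) = \varphi_i(u(t),x(t)) \ \ \forall i \in \I(x(t)).
\end{equation}
Thus, $\dot V \leq -w$ holds almost everywhere if and only if $u(t) \in \Phi(x(t))$ does.

\begin{rem}[Smooth case]
	Let \cite[Assumption~3]{Schmidt2021} hold with feedback $\kappa$ and decay rate $w_0$.
	Then $F(0,\kappa(0)) = 0$, so $f(0)=0$ after a shift of the input.
	Assumption~\ref{asm:clf} holds with $N=1$ and $w = w_0 - \gamma w_0/(1+w_0)$ for any $\gamma \in (0,1)$.
	The resulting constraint is tighter than the relaxed constraint $\dot V \leq -w_0 + \gamma$ of \cite{Schmidt2021}.
	If the decay under $\kappa$ is strict on $\Omega$, then $w = w_0$ is admissible.
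\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{MAIN RESULTS} \label{sec:main}

The minimizer \eqref{eqn:problem} can jump when a new branch becomes active.
The tracking system therefore keeps one candidate control ready for each branch.

\subsection{Fixed-time convergence}

The correction term is taken from \cite{Schmidt2021}, see also \cite{Polyakov2012}.
Given a settling time $\tau > 0$, let $\Psi : \R^m \to \R^m$ apply
\[
	\psi(\zeta) := \frac{\pi}{\tau} \big( \abs\zeta^{1/2} + \abs\zeta^{3/2} \big) \sign(\zeta)
\]
to each component.

\begin{lem}[{Fixed-time decay, cf. \cite[Lemma~1]{Schmidt2021}}] \label{lem:fixed}
	The problem
	\begin{equation} \label{eqn:e}
		\dot e = -\Psi(e), \quad e(0) = y_0
	\end{equation}
	has exactly one solution on $\R_{\geq 0}$.
	It is $C^1$, satisfies $\norm{e(t)} \leq \norm{y_0}$, and vanishes for $t \geq \tau$.
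\end{lem}

\begin{proof}
	Since $\psi$ is continuous and nondecreasing, solutions exist and are unique in forward time.
	While $e_j \neq 0$, the quantity $\arctan\sqrt{\abs{e_j}} < \pi/2$ decreases at the rate $\pi/(2\tau)$.
\end{proof}

\subsection{Construction of the tracking system}

For $x \in \Omega$, let $b_i(x) := g(x)^\top \nabla V_i(x)$ and
\[
	\delta_i(x) := \sum_{l=1}^N \max\{0, V_i(x) - V_l(x)\}^2 .
\]
Both functions are $C^1$, and $\delta_i(x) = 0$ exactly if $i \in \I(x)$.
For $y \in \R^m$, define
\begin{equation} \label{eqn:P}
	\begin{aligned}
	\lambda_i(y,x) &:= \begin{cases}
		\dfrac{\varphi_i(y,x)}{\norm{b_i(x)}^2 + \delta_i(x)} & \text{if } \varphi_i(y,x) > 0, \\
		0 & \text{otherwise},
	\end{cases} \\
	P_i(y,x) &:= y - \lambda_i(y,x) b_i(x).
	\end{aligned}
\end{equation}
If the denominator vanishes at $x$, then $i \in \I(x)$ and $b_i(x) = 0$.
Assumption~\ref{asm:clf} then gives $\varphi_i(y,x) < 0$ for every $y$, so $\lambda_i = 0$ near $(y,x)$.
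Thus, $\lambda_i$ and $P_i$ are well defined and locally Lipschitz on $\R^m \times \Omega$.
For an active branch, $P_i$ is the projection onto $\{ u : \varphi_i(u,x) \leq 0 \}$.
For an inactive one, this set may be empty, and $\delta_i$ softens the constraint.

With $\mu(t) := \max\{0, 1 - t/\tau\}^2$, introduce a time-varying objective function and a residual for each branch:
\begin{align*}
	\tilde J(u,x,t) &:= (1-\mu(t)) J(u,x) + \tfrac12 \mu(t) \norm u^2, \\
	R_i(y,x,t) &:= \nabla_u \tilde J(P_i(y,x),x,t) + y - P_i(y,x).
\end{align*}
The residual is a version of Robinson's normal map \cite{Robinson1992}.
The prediction-correction law of \cite{Fazlyab2018}, \cite{Schmidt2021} is applied to it:
\begin{equation} \label{eqn:tracker}
	\begin{aligned}
	\dot y_i &= -(\nabla_y R_i)^{-1} \big[ \Psi(R_i) + \nabla_t R_i + \nabla_x R_i \, F(x,u) \big], \\
	y_i(0) &= y_0, \qquad i = 1, \dots, N.
	\end{aligned}
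\end{equation}
Here, $R_i$ is evaluated at $(y_i,x,t)$, and the common initial value $y_0 \in \R^m$ is arbitrary.
Where $\varphi_i(y_i,x) = 0$, derivatives are taken from the second case of \eqref{eqn:P}.
The candidates are $u_i := P_i(y_i,x)$, and the plant receives
\begin{equation} \label{eqn:output}
	u = u_k, \quad k := \min \argmax_{i \in \I(x)} \big[ \tilde J(u_i,x,t) - R_i^\top u_i \big].
\end{equation}
The \emph{most expensive} active candidate is selected, because it turns out to satisfy the constraints of all active branches.

\begin{dfn}[Solution]
	A solution of the closed loop is a locally absolutely continuous function $(x,y_1,\dots,y_N)$ with $x(t) \in \Omega$ that satisfies \eqref{eqn:plant} and \eqref{eqn:tracker} almost everywhere, where $u(t)$ is given by \eqref{eqn:output} for every $t$.
	If $x_0 = 0$, or if $x(t)$ tends to zero at a finite time, then the tracking system is switched off at that time, and the solution is continued by $x = 0$ and the constant input $u^\star(0)$.
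\end{dfn}

Let $e$ solve \eqref{eqn:e}, and set
\[
	L(u,x,t) := \tilde J(u,x,t) - e(t)^\top u .
\]
By Lemma~\ref{lem:branch} in the appendix, $\nabla_y R_i$ is always invertible, and the equation $R_i(y,x,t) = e(t)$ has a unique solution $Y_i(x,t)$, which is locally Lipschitz.
The same lemma shows that $U_i := P_i(Y_i,x)$ and $\Lambda_i := \lambda_i(Y_i,x) \geq 0$ satisfy
\begin{equation} \label{eqn:soft}
	\varphi_i(U_i,x) \leq \delta_i \Lambda_i ,
\end{equation}
and that, for $i \in \I(x)$ and all $v \in \R^m$,
\begin{equation} \label{eqn:growth}
	L(U_i,x,t) + \tfrac{m_J}{2} \norm{v - U_i}^2 \leq L(v,x,t) + \Lambda_i \varphi_i(v,x).
\end{equation}
Finally, let $U(x,t) := U_k(x,t)$, where $k$ is the smallest maximizer of $L(U_i(x,t),x,t)$ over $i \in \I(x)$.
These functions are needed only in the analysis.

The next lemma is the core of the proof.
It is related in spirit to the existence theorem for cyclically monotone differential inclusions in \cite{Bressan1989}.

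\begin{lem}[No sliding under decay] \label{lem:sliding}
	Let Assumptions~\ref{asm:smooth}--\ref{asm:clf} hold, and let $x : [t_0,t_1] \to \Omega$ be a trajectory of \eqref{eqn:plant} with a measurable input $v$. Suppose that
	\begin{equation} \label{eqn:hull}
		v(t) \in \conv \{ U_i(x(t),t) : i \in \I(x(t)) \}
	\end{equation}
	for almost all $t$, and that
	\begin{equation} \label{eqn:decay}
		V(x(t)) - V(x(s)) + \int_s^t w(x(r)) \, dr \leq 0
	\end{equation}
	for all $s \leq t$.
	Then $v(t) = U(x(t),t)$ for almost all $t$.
	Moreover, for every $t \in (t_0,t_1]$, the vector $U(x(t),t)$ lies in $\Phi(x(t))$ and minimizes $L(\cdot,x(t),t)$ over this set.
\end{lem}

\begin{proof}
	Fix $t \in (t_0,t_1]$.
	By \eqref{eqn:hull}, the averages $\frac1h \int_{t-h}^t v(s) \, ds$ are bounded.
	Let $\bar v$ be any of their cluster points as $h \to 0^+$.
	The $U_i$ are continuous, and $\I(x(s)) \subseteq \I(x(t))$ for $s$ near $t$.
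	Hence, $\bar v$ is a convex combination of the vectors $U_i(x(t),t)$ with $i \in \I(x(t))$.
	Omitting the arguments $(x(t),t)$, convexity yields
	\begin{equation} \label{eqn:jensen}
		L(\bar v) \leq \max_{i \in \I(x(t))} L(U_i) = L(U).
	\end{equation}
	For $i \in \I(x(t))$, one has $V_i(x(t)) = V(x(t))$ and $V_i(x(t-h)) \geq V(x(t-h))$.
	Together with \eqref{eqn:decay}, this gives
	\begin{equation} \label{eqn:backward}
		\begin{aligned}
		\int_{t-h}^t \varphi_i(v(s),x(s)) \, ds &= V_i(x(t)) - V_i(x(t-h)) \\
		&\quad + \int_{t-h}^t w(x(s)) \, ds \leq 0 .
		\end{aligned}
	\end{equation}
	Since $\varphi_i$ is affine in the input, division by $h$ and passage to the limit show that $\bar v \in \Phi(x(t))$.
	Now \eqref{eqn:growth}, with $i = k$, implies
	\[
		L(U) + \tfrac{m_J}{2} \norm{\bar v - U}^2 \leq L(\bar v).
	\]
	In view of \eqref{eqn:jensen}, $\bar v = U$.
	Thus, $U \in \Phi(x(t))$, and by \eqref{eqn:growth} it minimizes $L$ over this set.
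	As the averages converge to $U(x(t),t)$ for every $t$, Lebesgue's differentiation theorem gives the remaining claim.
\end{proof}

\begin{thm}[Fixed-time tracking with a nonsmooth CLF] \label{thm:main}
	Let Assumptions~\ref{asm:smooth}--\ref{asm:clf} hold.
	There are $\beta \in \mathcal{KL}$ and a nondecreasing function $\sigma$ such that the following is true for all $\tau > 0$, $x_0 \in \R^n$ and $y_0 \in \R^m$.
	The closed loop \eqref{eqn:plant}, \eqref{eqn:tracker}, \eqref{eqn:output} has a solution, and every solution can be continued to $\R_{\geq 0}$.
	Every solution on $\R_{\geq 0}$ satisfies
	\begin{enumerate}
		\item[(i)] $\norm{x(t)} \leq \beta(\norm{x_0},t)$ and $\norm{u(t)} \leq \sigma(\norm{x_0} + \norm{y_0})$ for all $t \geq 0$,
		\item[(ii)] $u(t) \in \Phi(x(t))$ for all $t > 0$,
		\item[(iii)] $u(t) = u^\star(x(t))$ for all $t \geq \tau$.
	\end{enumerate}
\end{thm}

\begin{proof}
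	The case $x_0 = 0$ is trivial.
	Otherwise, the tracking states are eliminated first.
	The remaining three parts treat stability, existence and optimality.

	\underline{Part 1:} Reduction: \newline
	The chain rule for $R_i$ holds almost everywhere along any absolutely continuous curve $(y_i(t),x(t))$ in $\R^m \times \Omega$.
	This is clear where $\varphi_i(y_i,x) \neq 0$.
	At almost every time with $\varphi_i(y_i,x) = 0$, the time derivative of $\varphi_i(y_i,x)$ vanishes as well.
	Then $\frac{d}{dt} \lambda_i = 0$, in agreement with the convention made after \eqref{eqn:tracker}.

	Hence, the differential equation in \eqref{eqn:tracker} is equivalent to $\frac{d}{dt} R_i = -\Psi(R_i)$.
	Since $\mu(0) = 1$, it holds that $R_i(y,x,0) = y$ for every $i$.
	By Lemma~\ref{lem:fixed}, all residuals are therefore equal to $e(t)$.
	It follows that the solutions of the closed loop are exactly the solutions of
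	\begin{equation} \label{eqn:reduced}
		\dot x = F(x,U(x,t)), \quad x(0) = x_0,
	\end{equation}
	completed by $y_i(t) = Y_i(x(t),t)$, and that $u(t) = U(x(t),t)$.

	\underline{Part 2:} Stability: \newline
	The index $k$ in \eqref{eqn:output} is active, so $\varphi_k(u,x) \leq 0$ by \eqref{eqn:soft}.
	By \eqref{eqn:chain}, every solution satisfies \eqref{eqn:decay}.
	The usual Lyapunov comparison argument gives the bound on $x$ in (i), with $\beta$ depending only on $V$ and $w$.
	Let $v$ be the input of Assumption~\ref{asm:clf} for the branch $k$.
	Then $L(u) \leq L(v)$ by \eqref{eqn:growth}, and strong convexity yields
	\[
		\norm{u - v} \leq \tfrac{2}{m_J} \norm{\nabla_u L(v)} \leq \tfrac{2}{m_J} \big( \norm{\nabla_u J(v,x)} + \norm v + \norm{y_0} \big).
	\]
	Since $\norm x \leq \beta(\norm{x_0},0)$ and $\norm v \leq \alpha(\norm x)$, this gives the bound on $u$, where $\sigma \geq \norm{u^\star(0)}$ is chosen.

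	\underline{Part 3:} Existence: \newline
	Let $t_0 \geq 0$ and $x(t_0) \in \Omega$ be given, and let $B \subset \Omega$ be a closed ball centered at $x(t_0)$.
	Choose $t_1 > t_0$ such that no trajectory which starts there and switches among the feedbacks $U_1, \dots, U_N$ can leave $B$ before $t_1$.

	For $\eta > 0$, construct a trajectory $x_\eta$ with input $v_\eta$ by hysteresis.
	Pick an active index $i$, apply the locally Lipschitz feedback $U_i$ until $V_i - V = \eta$, and repeat.
	The speed is bounded and $V_i - V$ is Lipschitz on $B$, so only finitely many switches occur in $[t_0,t_1]$.
	Let $i(t)$ be the index in use.
	Then $\delta_{i(t)}(x_\eta(t)) \leq N \eta^2$.
	By \eqref{eqn:soft}, the function $V_{i(t)}(x_\eta(t))$ has derivative at most $-w + C\eta^2$ between switches, with $C$ independent of $\eta$.
	It jumps downwards at the switches, and it lies between $V(x_\eta(t))$ and $V(x_\eta(t)) + \eta$.
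	Hence, $x_\eta$ satisfies \eqref{eqn:decay} with $\eta + C \eta^2 (t_1 - t_0)$ on the right-hand side.

	Along a sequence $\eta \to 0$, the $x_\eta$ converge uniformly to some $x$, and the $v_\eta$ converge weakly in $L^2$ to some $v$.
	As \eqref{eqn:plant} is affine in the input, $x$ is the trajectory generated by $v$, and it satisfies \eqref{eqn:decay}.
	For fixed $t$ and small $\eta$, the index in use belongs to $\I(x(t))$.
	So the distance of $v_\eta(t)$ to the compact convex set in \eqref{eqn:hull} tends to zero, and Mazur's lemma gives \eqref{eqn:hull}.
	By Lemma~\ref{lem:sliding}, $x$ solves the differential equation in \eqref{eqn:reduced} on $[t_0,t_1]$.

	Now consider a maximal solution in $\Omega$ with a finite end time.
	By Part~2, $x$ is Lipschitz and has a limit at that time.
	If the limit were nonzero, the solution could be continued by the construction above.
	Thus, the limit is zero, and the solution is continued at the origin.

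	\underline{Part 4:} Feasibility and fixed-time convergence: \newline
	Let $t > 0$. If $x(t) = 0$, then $u(t) = u^\star(0)$ by definition.
	Otherwise, Parts~1 and~2 show that Lemma~\ref{lem:sliding} applies on $[0,t]$ with $v = u$.
	So $u(t)$ lies in $\Phi(x(t))$ and minimizes $L(\cdot,x(t),t)$ over this set, which proves (ii).
	For $t \geq \tau$, both $\mu(t)$ and $e(t)$ vanish. Then $L = J$, which proves (iii).
\end{proof}

\begin{rem}[Jumps of the control]
	Let $\dot x = u \in \R$, $J = u^2$, $V_1 = 2x^2$, $V_2 = x^2 + 1$ and $w = x^2$.
	Then $u^\star = -x/2$ for $\abs x \geq 1$, and $u^\star = -x/4$ for $\abs x < 1$.
	Whenever $\abs{x(\tau)} > 1$, property (iii) forces a jump.
	This is why $u$ is an output of the tracking system here, whereas it is the state in \cite{Schmidt2021}.
\end{rem}

After the settling time, each jump lowers the cost, which limits the size of the jumps.

\begin{prop}[Regularity of the control] \label{prop:jumps}
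	In the setting of Theorem~\ref{thm:main}, let $T > \tau$ and $x(T) \neq 0$.
	Then $u$ is left-continuous on $(\tau,T]$, and
	\[
		\sum_{t \in [\tau,T)} \limsup_{s \to t^+} \norm{u(s) - u(t)}^2 < \infty .
	\]
\end{prop}

\begin{proof}
	On $[\tau,T]$, the cost $c(t) := J(u(t),x(t))$ is the maximum of $J(U_i(x(t),t),x(t))$ over $i \in \I(x(t))$, so it is upper semicontinuous.
	Insert $i = k$ and $v = u(s)$ into \eqref{eqn:growth} at $(x(t),t)$, and average over $s \in [t-h,t] \subseteq [\tau,T]$.
	Since $x$ is Lipschitz and $u$ and $\Lambda_k$ are bounded, \eqref{eqn:backward} gives
	\[
		c(t) \leq \frac1h \int_{t-h}^t c(s) \, ds + Ch
	\]
	with a constant $C > 0$.
	Thus, $\hat c(t) := c(t) - 3Ct$ is strictly smaller than each of its backward averages.
	On a compact subinterval, it can attain its maximum only at the left endpoint.
	Hence, $\hat c$ is decreasing.

	Every cluster point $v$ of $u(s)$ as $s \to t$ equals $U_i(x(t),t)$ for some $i \in \I(x(t))$.
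	Since $u(t) \in \Phi(x(t))$, inequality \eqref{eqn:growth} yields
	\[
		\tfrac{m_J}{2} \norm{u(t) - v}^2 \leq c(t) - J(v,x(t)).
	\]
	For $s \to t^-$, the right-hand side is $c(t) - c(t^-) \leq 0$.
	For $s \to t^+$, it is $c(t) - c(t^+)$, and these drops sum to at most $\hat c(\tau) - \hat c(T)$.
\end{proof}

\subsection{Existence of the Lyapunov function}

It remains to determine the systems to which Theorem~\ref{thm:main} applies.

\begin{dfn}[Asymptotic controllability]
	System \eqref{eqn:plant} is globally asymptotically controllable (GAC) if there are $\beta \in \mathcal{KL}$ and a nondecreasing function $\sigma$ with the following property.
	For each $x_0$, some measurable input achieves $\norm{x(t)} \leq \beta(\norm{x_0},t)$ and $\norm{u(t)} \leq \sigma(\norm{x_0})$ for all $t \geq 0$.
\end{dfn}

The following result of Rifford \cite{Rifford2000} is used; see also \cite{Malisoff2004}.
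If \eqref{eqn:plant} is GAC, then there are continuous, positive definite functions $W$ and $w_0$ and a nondecreasing function $\alpha_0$ such that
\begin{enumerate}
	\item[(R1)] $W$ is radially unbounded and locally semiconcave on $\Omega$, that is, near each point of $\Omega$, the function $W(x) - K \norm x^2$ is concave for some $K \geq 0$,
	\item[(R2)] for all $x \in \Omega$ and all proximal subgradients $p$ of $W$ at $x$,
	\[
		\min_{\norm u \leq \alpha_0(\norm x)} p^\top F(x,u) \leq -w_0(x).
	\]
\end{enumerate}

\begin{thm}[Number of branches] \label{thm:converse}
	For system \eqref{eqn:plant}, the following are equivalent:
	\begin{enumerate}
		\item[(a)] The system is GAC.
		\item[(b)] Assumption~\ref{asm:clf} can be satisfied with some finite $N$.
		\item[(c)] Assumption~\ref{asm:clf} can be satisfied with $N = m+1$ and $V_i \in C^\infty(\Omega)$.
	\end{enumerate}
	For every $m \geq 1$, there is a polynomial GAC system with $m$ inputs for which Assumption~\ref{asm:clf} cannot be satisfied with $N \leq m$.
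\end{thm}

\begin{proof}
	Clearly, (c) implies (b).
	Theorem~\ref{thm:main}(i) with $J = \norm u^2$ and $y_0 = 0$ shows that (b) implies (a).
	Rifford's result and Lemma~\ref{lem:gluing} in the appendix show that (a) implies (c).
	The last claim is Proposition~\ref{prop:sharp} below.
\end{proof}

Consequently, every GAC system \eqref{eqn:plant} has a CLF for which (i)--(iii) are achieved by a tracking system with $m(m+1)$ states, for all objective functions satisfying Assumptions~\ref{asm:smooth} and~\ref{asm:convex}.
No larger class of systems \eqref{eqn:plant} is possible, since (i) implies GAC.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CASE STUDY AND DISCUSSION} \label{sec:case}

\subsection{Comparison with the barrier approach}

Already for $N=1$, removing the relaxation matters.
Let $\dot x = x + u$, $J = u^2/2$, $V = x^2/2$ and $w = x^2$, so that $\varphi = 2x^2 + xu$.
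By Theorem~\ref{thm:main}, $u = -2x$ and $\dot x = -x$ for $t \geq \tau$.

Now apply the tracking system of \cite{Schmidt2021} with $\kappa(x) = -3x$ and the parameters of its case study: the barrier $-1/z$, the weight $\exp(-t)$ and $\gamma = 0.01$.
If $x_0^2 + \gamma = 1/\sqrt3$, the gradient of the relaxed objective function vanishes at $t = 0$, and hence for all $t$. This means that
\[
	u = -\frac{\exp(-t)}{(\gamma - \varphi)^2} \, x, \qquad \dot x = \Big( 1 - \frac{\exp(-t)}{(\gamma - \varphi)^2} \Big) x .
\]
In particular, $x$ never vanishes.
If $x(t)$ tended to zero, then $\gamma - \varphi \geq \gamma - 2x^2 \geq \gamma/2$ would hold for large $t$.
The bracket would tend to one, which is a contradiction.
Thus, feasibility for the relaxed constraint does not ensure convergence of the state.

\subsection{The nonholonomic integrator}

The system
\[
	\dot x_1 = u_1, \quad \dot x_2 = u_2, \quad \dot x_3 = x_1 u_2 - x_2 u_1
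\]
violates Brockett's condition \cite{Brockett1983}, so \cite[Theorem~1]{Schmidt2021} does not apply.
With $\rho := x_1^2 + x_2^2$, $S := (\rho^2 + x_3^2)^{1/2}$ and $D := 1 - 2\rho/S$, define two branches by
\[
	V_\pm := 2S - \rho \mp x_1 h, \qquad h := \tfrac16 \sqrt S \max\{0,D\}^3 .
\]
They are $C^2$ on $\Omega$, and $\frac56 S \leq V \leq 2S$.
Regarding $h$ as a function of $(\rho,x_3)$, one finds
\[
	b_\pm = 2A_\pm \begin{pmatrix} x_1 \\ x_2 \end{pmatrix} + \frac{\partial V_\pm}{\partial x_3} \begin{pmatrix} -x_2 \\ x_1 \end{pmatrix} \mp \begin{pmatrix} h \\ 0 \end{pmatrix},
\]
where $A_\pm := -D \mp x_1 \partial_\rho h$.
This vector is nonzero for every active branch:
\begin{itemize}
	\item If $D \leq 0$, then $\rho > 0$, and $h$ vanishes with its gradient. Hence, $\norm{b_\pm}^2 = 4\rho (D^2 + x_3^2/S^2)$. This is positive, since $x_3 = 0$ implies $D = -1$.
	\item If $D > 0$, an active branch has $0 \leq \pm x_1 \leq \sqrt{S/2}$. From $\partial_\rho h \geq -D^2/\sqrt S$, it follows that $A_\pm \leq -D + D^2/\sqrt2 < 0$. For $\rho > 0$, this gives $(x_1,x_2) \, b_\pm = 2A_\pm \rho \mp x_1 h < 0$. For $\rho = 0$, it holds that $b_\pm = \mp (h,0)^\top \neq 0$.
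\end{itemize}
Under the dilations $x \mapsto (r x_1, r x_2, r^2 x_3)$, the set $\I(x)$ is unchanged, while $b_\pm$ and $\sqrt S$ scale with $r$.
By compactness, there is a $c_0 > 0$ with $\norm{b_\pm} \geq 2c_0 \sqrt S$ for all active branches.
Assumption~\ref{asm:clf} holds with $w = c_0 S$ and $v = -\sqrt S \, b_\pm / \norm{b_\pm}$.
Thus, Theorem~\ref{thm:main} applies, and $V$ decays exponentially.

At nonzero points of the $x_3$-axis, both branches are active and $b_+ = -b_-$, so $\Phi(x)$ is empty.
By Theorem~\ref{thm:main}, solutions exist from these points, leave this set at once and never return to it.
For $J = \norm u^2$ and $y_0 = 0$, the two candidates cancel there, so a state at rest satisfies \eqref{eqn:hull}.
Hypothesis \eqref{eqn:decay} therefore cannot be dropped from Lemma~\ref{lem:sliding}.

\subsection{A system that needs $m+1$ branches}

Let $x = (z,X)$ consist of $z \in \R^m$ and a symmetric matrix $X \in \R^{m \times m}$, with $\norm x^2 = \norm z^2 + \norm X^2$, and let
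\begin{equation} \label{eqn:circles}
	\dot z = (z z^\top - X^2) u, \qquad \dot X = 2 (z^\top u) X .
\end{equation}
For $m = 1$, this is Artstein's example \cite{Artstein1983}.

\begin{prop}[Sharpness] \label{prop:sharp}
	System \eqref{eqn:circles} is GAC, and every family of branches that satisfies Assumption~\ref{asm:clf} for it has $N \geq m+1$.
\end{prop}

\begin{proof}
	\underline{Part 1:} Controllability: \newline
	Let $d$ range over the $m$ standard unit vectors and their negatives, and set
	\[
		V_d := \norm x^2 - \tfrac14 d^\top X z - \tfrac14 \norm{Xd}^2 \geq \tfrac12 \norm x^2 .
	\]
	Differentiation along \eqref{eqn:circles} gives $b_d = (cI - 2X^2) z + \frac14 X^3 d$, where
	\[
		c := 2\norm z^2 + 4 \norm X^2 - \tfrac34 d^\top X z - \norm{Xd}^2 .
	\]
	For $x \neq 0$, one has $c > 2 \norm X^2$, so $cI - 2X^2$ is positive definite.
	Suppose that $d$ is active and $b_d = 0$.
	Then $z = -\frac14 (cI - 2X^2)^{-1} X^3 d$, and
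	\[
		d^\top X z = -\tfrac14 (X^2 d)^\top (cI - 2X^2)^{-1} X^2 d .
	\]
	On the other hand, $V_d \leq V_{-d}$ means that $d^\top X z \geq 0$.
	Hence, $Xd = 0$ and $z = 0$.
	At $z = 0$, an active $d$ maximizes $\norm{Xd}$, so $X = 0$, which contradicts $x \neq 0$.
	By homogeneity and compactness, $\norm{b_d} \geq 2c_0 \norm x^3$ for all active $d$ and some $c_0 > 0$.
	Assumption~\ref{asm:clf} holds with $w = c_0 \norm x^3$ and $\alpha = 1$, and \eqref{eqn:circles} is GAC by Theorem~\ref{thm:main}(i).

	\underline{Part 2:} Lower bound: \newline
	Let $V_1, \dots, V_N$ be any branches satisfying Assumption~\ref{asm:clf}.
	For a unit vector $a \in \R^m$ and $s \in [-\pi,\pi]$, define
	\[
		\xi(a,s) := \big( \sin(s) \, a, \ (1 + \cos s) \, a a^\top \big).
	\]
	This point is zero exactly for $s = \pm\pi$. Moreover, $\xi(-a,-s) = \xi(a,s)$ and
	\[
		F(\xi(a,s),u) = -2 (1 + \cos s) (a^\top u) \, \partial_s \xi(a,s).
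	\]
	Assumption~\ref{asm:clf} therefore implies, for $\abs s < \pi$,
	\begin{equation} \label{eqn:nonzero}
		\partial_s V_i(\xi(a,s)) \neq 0 \quad \text{for all } i \in \I(\xi(a,s)).
	\end{equation}
	Hence, $s \mapsto V(\xi(a,s))$ has no local minimum in $(-\pi,\pi)$, because it would also be a local minimum of an active branch.
	This function is positive on $(-\pi,\pi)$ and zero at $\pm\pi$.
	Since there would be a local minimum between two maximizers, it has exactly one maximizer $s^\star(a)$.
	By uniqueness and compactness, $s^\star$ is continuous, and $s^\star(-a) = -s^\star(a)$.

	At least two branches are active at $\xi(a,s^\star(a))$, since a single one would be stationary there, contrary to \eqref{eqn:nonzero}.
	In particular, $N \geq 2$, and one of the first $N-1$ branches is active.
	The map
	\[
		a \mapsto \big( \partial_s V_i(\xi(a,s)) \big|_{s = s^\star(a)} \big)_{i=1}^{N-1}
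	\]
	from the unit sphere of $\R^m$ to $\R^{N-1}$ is thus continuous, odd and nowhere zero.
	By the Borsuk--Ulam theorem \cite{Matousek2003}, such a map exists only if $N - 1 \geq m$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION AND OUTLOOK} \label{sec:conclusion}

Fixed-time tracking of a stabilizing control that minimizes a $C^2$, strongly convex cost was extended from systems with a smooth Lyapunov function to all GAC systems of the form \eqref{eqn:plant}.
For a suitable CLF with $m+1$ branches, the tracking system solves $m+1$ linear systems of size $m$ and reproduces the minimizer of the unrelaxed problem, including its jumps.
It needs no feasible initial control.
The number of branches cannot be reduced in general.

As in \cite{Schmidt2021}, optimality is pointwise in time and relative to the chosen CLF, and the model and the state are assumed to be known exactly.
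Uniqueness of solutions is not claimed.
Theorem~\ref{thm:converse} is an existence result, and computing the branches for a given system remains a separate task.
Input constraints and measurement errors are further topics for future work.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{APPENDIX}

The first lemma collects the properties of a single branch.

\begin{lem}[Branch equations] \label{lem:branch}
	Let Assumptions~\ref{asm:smooth}--\ref{asm:clf} hold.
	Then $\nabla_y R_i$ is invertible on $\R^m \times \Omega \times \R_{\geq 0}$.
	The equation $R_i(y,x,t) = e(t)$ has a unique solution $Y_i(x,t)$, which is locally Lipschitz on $\Omega \times \R_{\geq 0}$, and \eqref{eqn:soft} and \eqref{eqn:growth} hold.
\end{lem}

\begin{proof}
	The index $i$ and the arguments $(x,t)$ are omitted.
	One has $\nabla_y R = H(I - Q) + Q$, where $H = \nabla_{uu} \tilde J \succeq m_J I$, and $Q$ is either zero or $b b^\top / (\norm b^2 + \delta)$.
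	In both cases, $0 \preceq Q \preceq I$.
	If $\nabla_y R \, v = 0$, multiplication by $v^\top (I-Q)$ gives
	\[
		v^\top (I-Q) H (I-Q) v + v^\top (I-Q) Q v = 0 .
	\]
	Both terms are nonnegative, so $(I-Q) v = 0$.
	Then also $Qv = \nabla_y R \, v = 0$, and thus $v = 0$.

	For $\lambda \in \R$, let $u_\lambda$ be the minimizer of $L + \lambda \varphi$ on $\R^m$, and set $\omega(\lambda) := \varphi(u_\lambda) - \delta \lambda$.
	By the implicit function theorem, both are $C^1$ in $(\lambda,x,t)$, and
	\[
		\omega'(\lambda) = -b^\top \nabla_{uu} \tilde J(u_\lambda)^{-1} b - \delta .
	\]
	The equation $R(y) = e$ states that $P(y) = u_\lambda$ for $\lambda = \lambda(y)$.
	By \eqref{eqn:P} and the identity $\varphi(u + \lambda b) = \varphi(u) + \lambda \norm b^2$, it is equivalent to $y = u_\lambda + \lambda b$ with
	\begin{equation} \label{eqn:compl}
		\lambda \geq 0, \quad \omega(\lambda) \leq 0, \quad \lambda \, \omega(\lambda) = 0 .
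	\end{equation}
	If $\omega(0) < 0$, then $\lambda = 0$ is the only solution of \eqref{eqn:compl}, and the same is true for nearby $(x,t)$.

	Let $\omega(0) \geq 0$.
	Then $\norm b^2 + \delta > 0$, as noted after \eqref{eqn:P}, so $\omega' < 0$.
	Furthermore, $\omega(\lambda) < 0$ for large $\lambda$.
	For $\delta > 0$, this follows from $\omega' \leq -\delta$.
	For $\delta = 0$, there is a $v$ with $\varphi(v) < 0$, and it follows from
	\[
		\lambda \varphi(u_\lambda) \leq L(v) - \min L + \lambda \varphi(v).
	\]
	Hence, $\omega$ has exactly one zero $\lambda^0$, which is locally a $C^1$ function of $(x,t)$.
	For these $(x,t)$, the only solution of \eqref{eqn:compl} is $\max\{0,\lambda^0\}$.
	In both cases, $Y$ is unique and locally Lipschitz.

	Inequality \eqref{eqn:soft} is contained in \eqref{eqn:compl}.
	For an active branch, $\delta = 0$ and $\Lambda \varphi(u_\Lambda) = 0$.
	Since $u_\Lambda$ minimizes the strongly convex function $L + \Lambda \varphi$, inequality \eqref{eqn:growth} follows.
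\end{proof}

The second lemma constructs the branches.
Approximating a semiconcave function by a minimum of quadratics is a known device, see \cite{Ancona2007}, and the gluing is modeled on Richberg's smoothing technique \cite{Richberg1968}.
The bound $m+1$ comes from sorting the quadratics by the vertices of a simplex of inputs.

\begin{lem}[Reduction to $m+1$ branches] \label{lem:gluing}
	Let $W$, $w_0$ and $\alpha_0$ be as in (R1) and (R2).
	Then there are $V_1, \dots, V_{m+1} \in C^\infty(\Omega)$ and a decay rate $w$ that satisfy Assumption~\ref{asm:clf}.
\end{lem}

\begin{proof}
	By a partition of unity, choose $w, Z \in C^\infty(\Omega)$ with $0 < w < w_0$ and $Z > W + 1$, and put $w(0) := 0$.
	Let $d_1, \dots, d_{m+1}$ be the vertices of a simplex containing the unit ball of $\R^m$.
	Choose a continuous, nondecreasing function $M$ with $M(s) \geq \alpha_0(s+1)$, and set $\kappa_j(x) := M(\norm x) d_j$.

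	\underline{Part 1:} Local pieces: \newline
	Fix $\xi \in \Omega$.
	The points at which $W$ has a proximal subgradient are dense, and by (R1), $W$ is differentiable at each of them.
	The gradients are locally bounded, so they converge to some $p$ along a sequence of such points tending to $\xi$.
	Passing to the limit in (R1) gives, for $x$ near $\xi$,
	\[
		W(x) \leq W(\xi) + p^\top (x - \xi) + K \norm{x - \xi}^2 .
	\]
	Likewise, (R2) gives $p^\top F(\xi,u) \leq -w_0(\xi)$ for some $u$ with $\norm u \leq M(\norm\xi)$.
	An affine function attains its minimum over a simplex at a vertex.
	Hence, $p^\top F(\xi,\kappa_j(\xi)) < -w(\xi)$ for some $j = j(\xi)$.
	Define
	\[
		q_\xi(x) := W(\xi) + p^\top (x - \xi) + (K+1) \norm{x - \xi}^2 - \tfrac12 r_\xi^2 .
	\]
	Here, $r_\xi \in (0, \norm\xi/2]$ is so small that, on the open ball $B_\xi$ of radius $r_\xi$ around $\xi$,
	\begin{gather}
		q_\xi(x) \geq W(x) + \norm{x - \xi}^2 - \tfrac12 r_\xi^2, \quad r_\xi^2 \leq W(x), \label{eqn:q-above} \\
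		\nabla q_\xi(x)^\top F(x,\kappa_{j(\xi)}(x)) < -w(x). \label{eqn:q-decay}
	\end{gather}
	The set $E_\xi := \{ x \in B_\xi : q_\xi(x) < W(x) \}$ is open and contains $\xi$.
	Cover each annulus $\{ 2^l \leq \norm x \leq 2^{l+1} \}$, $l \in \mathbb Z$, by finitely many sets $E_\xi$ with $\xi$ in that annulus.
	Let $\Xi$ be the set of all chosen centers.
	As $r_\xi \leq \norm\xi/2$, the family $(B_\xi)_{\xi \in \Xi}$ is locally finite in $\Omega$.

	\underline{Part 2:} Gluing: \newline
	Let $\chi_\xi \geq 0$ be smooth, compactly supported in $B_\xi$, and equal to one for $\norm{x - \xi} \leq 0.9 \, r_\xi$.
	Let $\theta(s) := \exp(s/(1+s))$ for $s > -1$, and $\theta(s) := 0$ otherwise.
	This function is smooth, $\theta(0) = 1$, and $\theta' > 0$ wherever $\theta > 0$.
	For $j = 1, \dots, m+1$, define on $\Omega \times \R$ the smooth function
	\[
		G_j(x,s) := \theta(s - Z(x)) + \!\! \sum_{\xi \in \Xi : j(\xi) = j} \!\! \chi_\xi(x) \, \theta \Big( \frac{s - q_\xi(x)}{r_\xi^2/4} \Big).
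	\]
	It vanishes for sufficiently negative $s$ and is at least one at $s = Z(x)$.
	It is nondecreasing in $s$, with $\partial_s G_j > 0$ wherever $G_j > 0$.
	Hence, $G_j(x,V_j(x)) = 1$ defines a unique function $V_j \in C^\infty(\Omega)$.

	\underline{Part 3:} Decay condition: \newline
	Every $x \in \Omega$ lies in some $E_\xi$ with $\xi \in \Xi$.
	Then $\chi_\xi(x) = 1$ by \eqref{eqn:q-above}, so $G_{j(\xi)}(x,q_\xi(x)) \geq 1$.
	It follows that $V(x) \leq q_\xi(x) < W(x)$.

	Let $j \in \I(x)$ and $s := V_j(x) < W(x)$.
	The first term of $G_j(x,s)$ vanishes.
	Every vanishing term has a vanishing gradient, because all terms are nonnegative.
	For a nonzero term, $x \in B_\xi$ and
	\begin{equation} \label{eqn:contributing}
		q_\xi(x) - \tfrac14 r_\xi^2 < s < W(x).
	\end{equation}
	By \eqref{eqn:q-above}, this forces $\norm{x - \xi}^2 < \frac34 r_\xi^2$, so $\chi_\xi = 1$ near $x$.
	Therefore, $\nabla V_j(x) = -\nabla_x G_j / \partial_s G_j$ is a convex combination of gradients $\nabla q_\xi(x)$ with $x \in B_\xi$ and $j(\xi) = j$.
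	All of them satisfy \eqref{eqn:q-decay} with the same input, and thus $\varphi_j(\kappa_j(x),x) < 0$.
	This is the decay condition of Assumption~\ref{asm:clf} with $\alpha = M \max_j \norm{d_j}$.

	Finally, at least one term is nonzero, so \eqref{eqn:q-above} and \eqref{eqn:contributing} give $\frac14 W < V < W$ on $\Omega$.
	Hence, $V$ is continuous at the origin, positive definite and radially unbounded.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
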